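# A randomized multi-step smoothing method with polynomially fewer than $\sqrt n$ oracle solves for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: Path-following methods reduce the gap of a monotone linear complementarity problem by a factor $\varepsilon$ with $O(\sqrt n\log(1/\varepsilon))$ linear systems. We show that the exponent $1/2$ is not optimal in an oracle model. The matrix is accessed only through Levenberg-Marquardt type systems, whose coefficients may be dense and are chosen by the algorithm. From a given well-centered point, a randomized smoothing method needs an expected number of $O(n^{1/2-1/600}\log(1/\varepsilon))$ systems, for every monotone matrix. The method reuses one random sketch of the Jacobian over many steps. Only the systems are counted. No polynomial bound is claimed for the other computations, and one subroutine is obtained from the minimax theorem.

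**KEYWORDS**: linear complementarity problem, smoothing Levenberg-Marquardt method, multi-step iterations, oracle complexity

**MSC2020**: 90C33, 90C60

## INTRODUCTION

We study the complementarity problem

$$x\ge0,\qquad F(x)\ge0,\qquad x^{\mathrm T}F(x)=0,\tag{1}$$

where $F(x)=Mx+q$ and $M\in\mathbb R^{n\times n}$ is monotone, that is, $d^{\mathrm T}Md\ge0$ for all $d$. It contains linear and convex quadratic programming. Smoothing Levenberg-Marquardt (LM) methods [1, 2] replace (1) by smooth equations $H(x)=0$, built for example from the Chen-Harker-Kanzow-Smale (CHKS) function. Their steps solve

$$(J^{\mathrm T}J+\lambda I)d=-J^{\mathrm T}H(x),\qquad J=D_1+D_2M,\tag{2}$$

with diagonal $D_1,D_2$. Following Fan [3], Song and Gao [1] use each Jacobian in two systems and report fewer iterations. This raises a global question. Can information about the Jacobian, gathered once and used in many steps, lower the worst-case number of systems?

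The classical bound is $O(\sqrt n\log(1/\varepsilon))$, due to Renegar [4] for linear programming and to Kojima, Mizuno and Yoshise [5] for (1). Better bounds are known for linear programs of small rank [6], unit-capacity flows [7] and M-matrices [8]. Ma, Végh and Vladu [9] improve the dependence on the handicap of a sufficient matrix, and keep $\sqrt n$ in the monotone case. The method of [10] has logarithmically many iterations, but each one solves a nonlinear fixed-point equation. To our knowledge, no bound of order $n^{1/2-c}\log(1/\varepsilon)$ with $c>0$ is known for general monotone problems, even when all other computation is free.

We prove such a bound in the following model. In one *solve*, the algorithm chooses matrices $J_1,J_2$ with $n$ columns, such that $J_1+J_2M$ is injective, and vectors $b,b'$. It receives $d$ and $Md$, where

$$(J_1+J_2M)^{\mathrm T}(J_1+J_2M)\,d=b+M^{\mathrm T}b'.\tag{3}$$

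Eq. (2), Newton systems and products with $M$ or $M^{\mathrm T}$ are special cases. Each solve has one right-hand side. The entries of $M$ are arbitrary real numbers, and there is no other access to them.

Theorem 2 shows that an expected number of $O(n^{1/2-1/600}\log(1/\varepsilon))$ solves suffices from a well-centered point. The algorithm is randomized and uses dense $J_1,J_2$. We do not bound its arithmetic cost.

The method divides a constant reduction of the gap into many proximal steps. In each step only a few coordinates change by a large amount. A single sketch of $M$, much too small to determine the Newton matrices that occur later, describes these changes up to an error of low rank. This is enough to precondition every step.

Several ingredients are known. We use Bregman proximal steps [11], whose combination with learned models of a matrix appears in [12] for matrix games. We round to a randomly shifted grid in order to reuse randomness, as in [13]. We also use the minimax reduction to a Bayesian problem, as in [14], and the log-determinant potential of online learning [15].

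## PRELIMINARIES

**Assumption 1** $M$ is monotone. A point $x>0$, its image $s=F(x)>0$ and a number $\mu>0$ are given, with $x_js_j\ge\mu$ for all $j$ and $x^{\mathrm T}s\le16n\mu$.

For linear programming, the self-dual embedding [16] supplies such a point.

Since $n$ solves determine $M$, we may assume that $n$ is large. The symbols $C,c_0$ denote absolute constants, and $\lesssim$ hides such a constant. The vector of ones is $e$. Rounding to integers where necessary, we put

$$L=n^{1/550},\quad N=\frac{\sqrt n}{L},\quad R=L^{74},\quad T=\frac NR,\quad m=\frac nR,\quad \kappa=L^6,\quad \sigma=\sqrt nL^2,\quad \tau=\frac{\sigma}{\kappa^2}.$$

Note that $\tau\ge4R^2$.

The $2n$ entries of a pair $X=(x,s)$ are called *slots*, so each index $j$ has two slots. Let

$$S(x,s)=(s,x),\qquad \gamma(X)=x^{\mathrm T}s,\qquad \mathcal E(X,X')=-\gamma(X-X').$$

Let $\mathcal L=\{(x,F(x))\}$ and $\mathcal L_0=\{(d,Md)\}$. Monotonicity means that $\gamma\ge0$ on $\mathcal L_0$.

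Let $\mathcal M$ be the convex set of linear maps $\hat Az=(\hat\Pi z,(I-\hat\Pi)Sz)\in\mathbb R^{4n}$, where $\hat\Pi$ is symmetric and $0\preceq\hat\Pi\preceq I$. They satisfy $\|\hat A\|\le\sqrt2$ and

$$\langle z,Sz'\rangle=\langle(\hat Az)_1,Sz'\rangle+\langle z,(\hat Az')_2\rangle.\tag{4}$$

Let $A\in\mathcal M$ correspond to the orthogonal projector $\Pi$ onto $\mathcal L_0^\perp$. A product with $A$ or $A^{\mathrm T}$ costs two solves. The Cauchy-Schwarz inequality for $\gamma$ on $\mathcal L_0$ gives

$$\|Az\|^2\le2\gamma(z),\qquad z\in\mathcal L_0.\tag{5}$$

A *frame* is a symmetric matrix $\Gamma\succ0$ with $\Gamma S\Gamma=S$. The involution $S\Gamma$ has two $\Gamma$-orthogonal eigenspaces of dimension $n$. In orthonormal coordinates $(v,y)$ for them,

$$X^{\mathrm T}\Gamma X=\|v\|^2+\|y\|^2,\qquad 2\gamma(X)=\|v\|^2-\|y\|^2.$$

Hence $\mathcal L$ has an equation $y=Qv+c$ with $\|Q\|\le1$. Each of $Qv$, $Qv+c$ and $Q^{\mathrm T}w$ costs one solve. For the last one, minimize $\frac12\|v\|^2-\langle w,y\rangle$ over $\mathcal L_0$.

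We next define the smoothed equations. For a set $K$ of indices and $u\ge0$, let

$$\ell_j(u)=R\log(\tau+u)+\begin{cases}R\min\{u/\sigma,1\},&j\notin K,\\ R,&j\in K.\end{cases}$$

Thus $R/(\tau+u)\le\ell_j'(u)\le3R/(\tau+u)$. For $\theta\in\mathbb R^n$ and $\omega>0$ in $\mathbb R^n$, the *curve* $\mathcal C$ consists of the points

$$X=P+(G,G),\qquad P=(p,r)>0,\quad p_jr_j=\omega_j,\quad u=p+r,\quad G=\theta-\ell(u).$$

We take $\omega=e$ unless stated otherwise. Every pair can be written uniquely as $P+(G,G)$ with $P>0$ and $p_jr_j=1$. Here $G_j$ is the CHKS value $\frac12\big(x_j+s_j-\sqrt{4+(x_j-s_j)^2}\big)$.

For two points with the same $\theta$ and $K$, and with $\Delta$ denoting differences, we have $\mathcal E=\sum_j\mathcal E_j$, where

$$\mathcal E_j=-\Delta p_j\Delta r_j+\Delta\ell_j\Delta u_j-(\Delta\ell_j)^2\ge-\Delta p_j\Delta r_j+\tfrac12\Delta\ell_j\Delta u_j.\tag{6}$$

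The first term is nonnegative if both points have the same $\omega_j$. Moreover,

$$\Delta\ell_j\Delta u_j\ge\frac{R(\Delta u_j)^2}{\tau+u_j+|\Delta u_j|}.\tag{7}$$

**Lemma 1** *In every frame, a curve is the graph $v=\psi(y)$ of a nonexpansive map on $\mathbb R^n$. If $\|Q'\|\le1$, the equation $y=Q'\psi(y)+c'$ has a unique solution. For a fixed curve, this solution stays bounded when the frame and $c'$ range over compact sets.*

*Proof:* By (6), $\mathcal E>0$ for distinct points of $\mathcal C$, so $\|\Delta v\|\le\|\Delta y\|$. The set $\mathcal C$ is closed, and $x-s$ maps it homeomorphically onto $\mathbb R^n$. The map $X\mapsto y$ is continuous, injective and proper on $\mathcal C$. It is therefore onto, by invariance of domain.

We also have $\langle\Delta y-Q'\Delta\psi,\Delta y\rangle\ge\mathcal E$. With one point fixed, $\mathcal E/\|\Delta y\|\to\infty$ as $\|\Delta y\|\to\infty$, because $\ell$ is unbounded. This gives uniqueness and boundedness, and Brouwer's theorem gives existence. □

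Fix a *reference point* $X^0\in\mathcal C$. The *major* slot of index $j$ is the one where $P^0$ is larger, with ties broken arbitrarily. The other slot is *minor*. The index is *heavy* if $u_j^0\ge\tau$.

Let $\Lambda$ be the diagonal matrix that divides the major slot by $\beta_j=(1+u^0_j/\tau)^{1/2}$ and multiplies the minor slot by $\beta_j$. It preserves $\gamma$, and $\Lambda^2$ is a frame. Put $\chi(t)=\min\{t^2/\tau,|t|\}$, so that $\chi(t+t')\le4\chi(t)+4\chi(t')$.

**Lemma 2** *Let $X^0,X\in\mathcal C$, $Y=\Lambda(X-X^0)$ and $\mathcal E=\mathcal E(X,X^0)$. Then*

(a) $\sum_i\chi(Y_i)\lesssim\mathcal E/R$;

(b) *the sum of $Y_i^2$ over the minor slots of heavy indices is $\lesssim\mathcal E+\mathcal E^2/\tau^2$.*

*Proof:* Fix $j$. Let $(p,r,u)$ belong to $X^0$, say with $p\ge r$, and let $(p',r',u')$ belong to $X$. The two entries of $Y$ are $(\Delta u-\Delta r-\Delta\ell)/\beta$ and $\beta(\Delta r-\Delta\ell)$. By (7), $\chi(\Delta u/\beta)\lesssim\mathcal E_j/R$.

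Consider $\beta\Delta\ell$. If $\tau+u'\ge(\tau+u)/2$, then $|\Delta\ell|\le6R|\Delta u|/(\tau+u)$, so $(\beta\Delta\ell)^2\lesssim R\mathcal E_j/\tau$. Otherwise $\mathcal E_j\gtrsim R\tau\beta^2$ and $|\Delta\ell|\le6R\beta$, so $\beta|\Delta\ell|\lesssim\mathcal E_j/\tau$. Either bound suffices for (a) and (b).

For $\beta\Delta r$ we use $\mathcal E_j\ge p(\Delta r)^2/r'$ and distinguish three cases.

- If $r'\le\tau/R$, then $\beta^2\le3p$ gives $(\beta\Delta r)^2/\tau\lesssim\mathcal E_j/R$.
- If $r'>\tau/R$ and $p\ge R$, then $\beta|\Delta r|\le2\beta\mathcal E_j/p\lesssim\mathcal E_j/R$.
- If $r'>\tau/R$ and $p<R$, then $\beta\le2$ and $r'/2\le\Delta u\le2r'$, so (7) gives $\chi(\beta\Delta r)\lesssim\mathcal E_j/R$.

This proves (a). For a heavy index, $p\ge\tau/2$ and $\beta^2\le4p/\tau$. Hence $(\beta\Delta r)^2\lesssim\mathcal E_j$ if $r'\le2$, and $(\beta\Delta r)^2\lesssim\mathcal E_j^2/\tau^2$ if $r'>2$. This proves (b). □

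**Lemma 3** *Let $X^0$ and $\Lambda$ be known, and let $X^*\in\mathcal L$ satisfy $\sum_i\chi((\Lambda(X^*-X^0))_i)\le h$. Let $\mathcal C$ be a curve, with any $\omega$, on which $\mathcal E(\cdot,X^*)\ge-b$, where $b\ge0$. Given $g\ge1$ and $\zeta\ge\tau$, a deterministic procedure with $O(g+h/\zeta+gb/\zeta^2)$ solves returns a probability distribution on $\mathcal C$ under which $\mathcal E(\cdot,X^*)$ has mean at most $C\zeta h/g$.*

*Proof:* Use the frame $\Lambda^2$, with $v_j$ equal to the sum of the two scaled slots of $j$ divided by $\sqrt2$. Put the origin at $X^0$. Start with $z=0$ and $I=\varnothing$. In each step, solve

$$y=Qv+c,\qquad v_j=z_j\ \ (j\notin I),\qquad v_j=\psi_j(y)\ \ (j\in I).$$

Lemma 1 applies. Once the columns of $Q$ in $I$ are known, this needs one solve.

Let $X_t=(\psi(y),y)\in\mathcal C$ and $\mathcal E_t=\mathcal E(X_t,X^*)$. The vector $f=v-\psi(y)$ vanishes on $I$. Replace $z$ by $z-\alpha_tf$, where $\alpha_t\le1$ is largest subject to $\|z\|_\infty\le\zeta$ and $\sum\alpha_t\le g$. Add to $I$ all $j$ with $|z_j|=\zeta$. Stop when $\sum\alpha_t=g$, and return $X_t$ with probability $\alpha_t/g$. There are at most $g+|I|+1$ steps.

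From $\|v-v^*\|^2\ge\|y-y^*\|^2=\|v-f-v^*\|^2+2\mathcal E_t$ we get $2\langle f,z-v^*\rangle\ge\|f\|^2+2\mathcal E_t$. Hence a step lowers $\|z-v^*\|^2$ by at least $2\alpha_t\mathcal E_t$. At the end,

$$\|z\|^2+2\sum_t\alpha_t\mathcal E_t\le2\langle z,v^*\rangle\le\tfrac12\|z\|^2+C\zeta h.$$

The last inequality follows by splitting the entries of $v^*$ at size $\tau$. Since $\|z\|^2\ge|I|\zeta^2$ and $\mathcal E_t\ge-b$, both claims follow. □

## ALGORITHM AND ITS GLOBAL CONVERGENCE

The following algorithm divides $\mu$ by $8$. One pass through Steps 1–4 is called an *epoch*.

**Algorithm 1**

**Step 0:** Take $(x,s,\mu)$ as in Assumption 1. Multiply the two slots of each index $j$ by $s_j/\mu$ and $1/s_j$, respectively. Monotonicity is preserved, and the given point becomes $X_{\rm in}=(x,e)$ with $x\ge e$ and $e^{\mathrm T}x\le16n$. Set $K=\varnothing$, $P=(x,1/x)$, $u=x+1/x$ and $\theta=\ell(u)$.

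**Step 1:** Let $\mathcal C$ be the current curve, $X^0\in\mathcal C$ the point determined by $P$, and $X^*$ the point of $\mathcal L\cap\mathcal C$.

**Step 2:** Round $x^*+s^*$ to a grid of mesh $n^{-10}$ with a fresh uniform shift. Let $X\in\mathcal L$ have this value of $x+s$. Write $X=P+(G,G)$, update $u$, and reset $\theta=G+\ell(u)$.

**Step 3:** Add to $K$ every $j$ with $u_j\ge\sigma$ and $\theta_j\ge\ell_j(\sigma)$.

**Step 4:** Set

$$W=\frac1R\sum_jG_j^2(\tau+u_j),\qquad \alpha=\min\Big\{1,\frac{R}{4\|G\|_\infty},\sqrt{\frac nW}\Big\},\qquad\theta:=\theta-\alpha G.$$

**Step 5:** If the sum of the values $\alpha$ so far is below $R\log^2n$, return to Step 1. Otherwise let $\bar X$ be the $\alpha$-weighted mean of the points $X$, and output $(31\bar X+X_{\rm in})/32$ in the original scaling.

**Remark 1** The sequence of epochs depends only on the problem, the input and the grid shifts. It does not depend on how $X^*$ is found. This will allow one sketch to serve all epochs.

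**Lemma 4** *In each of the first $\sqrt n$ epochs,*

$$u^0,u^*\le n^3e,\qquad\mathcal E(X^0,X^*)\lesssim n,\qquad\|A(X^*-X^0)\|^2\lesssim n.$$

*From the second epoch on, $\mathcal E(X^0,X^*)\lesssim\alpha^2W$, with $\alpha$ and $W$ from the preceding epoch.*

*Proof:* Write $\mathcal E=\mathcal E(X^0,X^*)$. Let $\tilde X\in\mathcal L$ be the point $X$ of the preceding epoch, or $X_{\rm in}$ in the first one.

In the first epoch, $\tilde X-X^0=(0,f)$ with $0\le f\le e$. Since $x^*\ge-\Delta\ell$ and $\|\Delta\ell\|^2\le\mathcal E$,

$$\mathcal E+\gamma(X^*-\tilde X)=\langle f,x-x^*\rangle\le16n+\sqrt{n\mathcal E}.$$

In later epochs, $X^0-\tilde X=(f,f)$ with $f=-\alpha G$, and

$$\mathcal E+\gamma(X^*-\tilde X)=\langle f,\Delta u-2\Delta\ell\rangle+\|f\|^2\le\sum_j|f_j\Delta u_j|+\|f\|^2.$$

As $|f_j|\le R/4$, (7) and Young's inequality give $|f_j\Delta u_j|\le\mathcal E_j/2+4f_j^2(\tau+u^0_j)/R$. Hence $\mathcal E/2+\gamma(X^*-\tilde X)\le5\alpha^2W\le5n$.

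In both cases $\gamma(X^*-\tilde X)\ge0$ and $\|\tilde X-X^0\|^2\lesssim n$. The bounds on $\mathcal E$ follow, and (5) gives the bound on $A(X^*-X^0)$. Finally, (7) implies

$$\big\|\sqrt{\tau+u^*}-\sqrt{\tau+u^0}\big\|^2\lesssim\mathcal E/R.\tag{8}$$

Since $\|X-X^*\|\le n^{-9}$, the bound $n^3$ follows by summing over the epochs. □

**Theorem 1** *Under Assumption 1, Algorithm 1 stops after $O(R\log^3n)$ epochs, and its output satisfies Assumption 1 with $\mu/8$ in place of $\mu$. Each reference point has $O(n\log n/\tau)$ heavy indices. Only $O(n\log^3n/\sigma)$ indices have $u_j^0\ge4\sigma$ in some epoch.*

*Proof:* We consider the first $\sqrt n$ epochs and show that the algorithm stops within them. Define $w$ by $\ell(w)=\theta$. Step 4 moves each $w_j$ toward $u_j$, Step 3 leaves $w$ and $G$ unchanged, and Step 2 changes $\theta$ by $O(n^{-9})$. Hence $1\le w_j\le2n^3$, and $\|\theta\|_\infty,\|G\|_\infty\lesssim R\log n$. Put

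$$D(a,b)=\sum_j\int_{a_j}^{b_j}(\ell_j(b_j)-\ell_j(t))\,dt\ \gtrsim\ R\sum_j\frac{(a_j-b_j)^2}{\tau+\max\{a_j,b_j\}}.$$

The bounds on $\ell'$ give $D(u,w)\gtrsim W/\log^2n$. Consequently $\|G\|^2\le RW/\tau\le D(u,w)/2$.

A strictly feasible monotone problem has a point $X^c\in\mathcal L$ with $X^c>0$ and all products $x^c_js^c_j$ equal to $1$ [17]. From $\gamma(X^c-X_{\rm in})\ge0$, the vector $u^c=x^c+s^c$ satisfies $e^{\mathrm T}u^c\le17n$. So the potential $\Psi=D(u^c,w)\ge0$ is initially $O(Rn\log n)$.

Let $\iota=\langle G,u-u^c\rangle+\|G\|^2$. Then $\iota\ge\gamma(X-X^c)\ge0$, and

$$\Psi-D(u^c,u)=D(u,w)+\langle G,u-u^c\rangle\ge\iota+\tfrac12D(u,w).\tag{9}$$

The potential is convex in $\theta$, and Step 4 replaces $\theta$ by $(1-\alpha)\theta+\alpha\ell(u)$. So Step 4 lowers $\Psi$ by at least $\alpha$ times the right side of (9). Step 3 does not raise $\Psi$, and it lowers $\Psi$ by at least $R\sigma/8$ for each added index with $u^c_j\le\sigma/2$. All the resets in Step 2 together raise $\Psi$ by less than $1$. Therefore

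$$\sum\alpha\iota\lesssim Rn\log n,\qquad\sum\alpha W\lesssim Rn\log^3n,\qquad|K|\lesssim\frac{n\log n}\sigma.\tag{10}$$

Each epoch has $\alpha\gtrsim1/\log n$ or $\alpha W\ge n$. This bounds the number of epochs. By (9), $D(u^c,u)\lesssim Rn\log n$, which bounds the number of heavy indices.

The sum $\sum\alpha G$ telescopes up to the resets, so the mean $\bar G$ satisfies $\|\bar G\|_\infty\lesssim1/\log n$. Since $X_{\rm in}\ge(e,e)$, the output is at least $\frac{31}{32}\bar P$ in every slot. By the Cauchy-Schwarz inequality, its products are at least $(31/32)^2$.

We have $\gamma(X)=n+\iota+\langle G,u^c\rangle$, so the mean of $\gamma(X)$ is at most $n+o(n)$. As $\gamma$ is convex on $\mathcal L$, the output has gap at most $2n$. Thus Assumption 1 holds with $\mu/8$.

For the last claim, let $\Xi$ be the sum of $(\sqrt{\tau+u_j}-\sqrt{\tau+2\sigma})_+^2$ over the indices $j\notin K$ for which $u_j$ has not yet reached $4\sigma$. After Step 3, an index that contributes to $\Xi$ has $w_j<\sigma$, and hence $|G_j|\gtrsim R$. So $\Xi\lesssim W/R$. By (8) and Lemma 4, the next epoch raises $\Xi$ by $O(1+\alpha W/R)$.

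The initial value of $\Xi$ and its first increase are $O(n)$. Each index outside $K$ that reaches $4\sigma$ removes at least a constant multiple of $\sigma$ from $\Xi$. The claim now follows from (10). □

## REUSE OF ONE SKETCH

Let $\nu=L^{13}$ and $k=N/\nu$. The *sketch* consists of independent matrices $\Omega_i,\Omega_i'\in\mathbb R^{k\times4n}$, $i\le\nu$, with independent $\mathcal N(0,1/k)$ entries, together with all products $\Omega_iA$ and $\Omega_i'A$. It costs $4N$ solves. We call a vector *sparse* if it has at most $Cm/\tau$ nonzero entries.

**Lemma 5** *Let $E$ and $H$ be sets of slots, independent of the sketch, with $|H|\lesssim n\log n/\tau$. From the sketch and the columns $A_E$ one can determine $\hat A\in\mathcal M$ and a subspace $\mathcal A$ of dimension at most $|E|+\nu|H|$ with the following property. With probability at least $1-n^{-2}$,*

$$\operatorname{dist}(\hat Aa,\mathcal A)\lesssim\|b\|/\kappa+\|A(a+b+f)\|$$

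*for all sparse $a$, all $b$ supported in $H$ and all $f$ supported in $E$.*

*Proof:* Let $O$ be the orthogonal projector onto $(\operatorname{range}A_E)^\perp$. Since $A^{\mathrm T}A=\Pi+S(I-\Pi)S$, the matrix $A^{\mathrm T}A_E$ is known. Hence so is every $\Omega_iOA$.

Start with any fixed $\hat A_1\in\mathcal M$ and $\mathcal A_1=\operatorname{range}A_E$. In round $i$, let $\rho=\rho_i(a)$ be the projection of $\hat A_ia$ onto $\mathcal A_i^\perp$. This linear map does not depend on $(\Omega,\Omega')=(\Omega_i,\Omega_i')$. We claim that, with probability at least $1-n^{-3}$, all sparse $a$ satisfy

$$\begin{gathered}\tfrac12\|OAa\|\le\|\Omega OAa\|\le2\|OAa\|,\\ |\langle\Omega\rho,\Omega OAa\rangle-\langle\rho,Aa\rangle|\le\|\rho\|\|OAa\|/\kappa,\\ \big|\langle(\Omega A_H)^{\mathrm T}\Omega\rho,(\Omega'A_H)^{\mathrm T}\Omega'\rho\rangle-\|A_H^{\mathrm T}\rho\|^2\big|\le\|\rho\|^2/\kappa^2.\end{gathered}\tag{11}$$

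Fix a support and put $t=C'(m/\tau)\log n$ with $C'$ large. We use standard Gaussian estimates [18], each failing with probability $O(e^{-t})$. On a fixed subspace of dimension at most $t$, the matrix $\Omega$ preserves inner products of unit vectors up to $O(\sqrt{t/k})$. This gives the first two lines.

For a fixed unit vector $\rho$, we have

$$\Omega^{\mathrm T}\Omega\rho=\|\Omega\rho\|^2\rho+k^{-1/2}\|\Omega\rho\|\,z,$$

where $z$ is standard Gaussian on $\rho^\perp$. The same holds for $\Omega'$ with an independent $z'$. The Hanson-Wright inequality gives $|z^{\mathrm T}A_HA_H^{\mathrm T}z'|\lesssim\sqrt{|H|t}+t$. So the error in the third line is

$$\lesssim\sqrt{t/k}+\sqrt{|H|t}/k\lesssim L^{-13}\log n=o(\kappa^{-2}).$$

This error is a quadratic form in $\rho$, so it suffices to bound it on a $\frac14$-net of the relevant unit sphere. A union bound over nets and supports proves the claim.

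Choose $A'\in\mathcal M$ that satisfies (11) when the sketched quantities are kept and $A$ is replaced by $A'$ elsewhere. The matrix $A$ itself is a candidate. Then

$$\begin{gathered}\|OA'a\|\le4\|OAa\|,\qquad|\langle\rho,(A'-A)a\rangle|\le5\|\rho\|\|OAa\|/\kappa,\\ \|A_H^{\mathrm T}\rho\|\le\|A_H'^{\,\mathrm T}\rho\|+2\|\rho\|/\kappa.\end{gathered}$$

Set $\hat A_{i+1}=(1-\frac1i)\hat A_i+\frac1iA'$ and $\mathcal A_{i+1}=\mathcal A_i+\operatorname{range}A'_H$.

Fix $a,b,f$, and put $\eta=\|A(a+b+f)\|$ and $B=\|b\|+\eta$. Then $\|OAa\|\lesssim B$, and $\langle\rho,Aa\rangle\le\eta\|\rho\|+\|A_H^{\mathrm T}\rho\|\|b\|$. Choose $b'$ supported in $H$ with $\|b'\|\le\|b\|$ and $\langle\rho,A'b'\rangle=-\|A_H'^{\,\mathrm T}\rho\|\|b\|$. The vector $z=OA'(a+b')$ satisfies

$$\|z\|\lesssim B,\qquad\langle\rho,z\rangle\le(\eta+CB/\kappa)\|\rho\|.$$

Since $\rho_{i+1}(a)$ is an orthogonal projection of $(1-\frac1i)\rho+\frac1iz$,

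$$i\|\rho_{i+1}(a)\|^2\le(i-1)\|\rho_i(a)\|^2+(\eta+CB/\kappa)^2+CB^2/i.$$

Sum over $i\le\nu$, use $(\log\nu)/\nu\le\kappa^{-2}$, and take $\hat A=\hat A_{\nu+1}$ and $\mathcal A=\mathcal A_{\nu+1}$. □

In an epoch of Algorithm 1, let $E$ contain the slots of the indices with $u_j^0\ge4\sigma$, and let $H$ contain the slots of the other heavy indices. By Remark 1, these sets are independent of the sketch.

Write $Y=\Lambda(X^*-X^0)=Y^{\rm s}+Y^{\rm r}$. The part $Y^{\rm s}$ keeps the entries with $|Y_i|\ge6\tau$, except those in minor slots of heavy indices. Since $\mathcal E(X^0,X^*)\lesssim n$ and $n+n^2/\tau^2\le\tau m$, Lemma 2 gives

$$\|Y^{\rm s}\|_1\lesssim m,\qquad\|Y^{\rm r}\|^2\lesssim\tau m.\tag{12}$$

In particular, $Y^{\rm s}$ is sparse. From now on, $\rho(z)$ denotes the projection of $\hat A\Lambda^{-1}z$ onto $\mathcal A^\perp$.

**Lemma 6** *On the event of Lemma 5, $\|\rho(Y^{\rm s})\|^2\lesssim\tau m$. Moreover, there are linear maps $U_1,U_2$ of norm at most $\sqrt2$ and a bilinear form $k_0$ of rank $O(\sqrt nL^{23}\log n)$ such that, for all $z,z'$,*

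$$\langle z,Sz'\rangle=k_0(z,z')+\langle\rho(z),U_1z'\rangle+\langle U_2z,\rho(z')\rangle.\tag{13}$$

*Proof:* Apply Lemma 5 with $a=\Lambda^{-1}Y^{\rm s}$, and with $b$ and $f$ the parts of $\Lambda^{-1}Y^{\rm r}$ in $H$ and $E$. Then $\|b\|^2\lesssim\sigma m=\kappa^2\tau m$. The remaining part of $\Lambda^{-1}Y^{\rm r}$ has squared norm $O(\tau m)$, because $\beta_j^2\le2$ there. By Lemma 4, $\|A(a+b+f)\|^2\lesssim\tau m$. This proves the first claim.

For (13), apply (4) to $\Lambda^{-1}z$ and $\Lambda^{-1}z'$. In each of the two products, project the factor containing $\hat A$ onto $\mathcal A^\perp$, and delete the heavy indices from the other factor. The difference is a form of rank $O(\dim\mathcal A+|E|+|H|)$, which Theorem 1 bounds as stated. □

## NUMBER OF SOLVES

We now show that an epoch costs only $T$ solves, up to logarithmic factors. Fix the known data $\mathcal C$, $X^0$ and $\rho$ of an epoch. Let $\mathcal I$ be the class of all monotone problems whose point $X^*\in\mathcal L\cap\mathcal C$ satisfies

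$$\mathcal E(X^0,X^*)\le Cn,\qquad\|\rho(Y^{\rm s})\|^2\le C\tau m,$$

with the constants of Lemmas 4 and 6, and whose graph $\mathcal L$ contains the known point $X_{\rm in}$. The bounds (12) hold throughout $\mathcal I$.

**Lemma 7 (sign test)** *Let $Z$ be a nonempty set of $O(\sqrt nL^{70})$ indices. For a problem in $\mathcal I$, a deterministic procedure with $O(\kappa^2\sqrt{|Z|})$ solves names one slot of each $j\in Z$, so that the named entries of $P^*$ sum to $O(m/\kappa^2)$.*

*Proof:* Let $g=\kappa^2\sqrt{|Z|}$ and $\zeta=m/g$. Then $\zeta\ge\tau$. Change the curve by putting $\omega_j=\zeta^2/|Z|\ge1$ for $j\in Z$. By (6), on the new curve,

$$\mathcal E(X,X^*)\ge\sum_{j\in Z}(p_jr_j^*+r_jp_j^*)-2\zeta^2.$$

Apply Lemma 3 with $h=O(m)$ and $b=2\zeta^2$. With $O(g)$ solves it gives means $\bar p,\bar r$ such that $\sum_{j\in Z}(\bar p_jr_j^*+\bar r_jp^*_j)\lesssim\zeta^2$. The larger of $\bar p_j$ and $\bar r_j$ is at least $\zeta/\sqrt{|Z|}$. Name the opposite slot. □

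**Lemma 8** *There is a randomized procedure with $O(T)$ solves which, for every problem in $\mathcal I$, returns with probability at least $1/2$ a point $X\in\mathcal C$ with $\mathcal E(X,X^*)\le N^2$.*

*Proof:* We use the coordinates $\Lambda(X-X^0)$, in which the solution is $Y$.

(i): *Reduction to a prior.* A *strategy* is a deterministic decision tree of cost $O(T)$. It uses sign tests, and the maps $v\mapsto Qv+c$ and $Q^{\mathrm T}$ in frames from a finite list $\mathcal F$. The list depends only on $n$ and is specified in (vi). Arguments, answers and the $y$-coordinate of the output are rounded to a fixed finite grid.

There are finitely many strategies, so the problems in $\mathcal I$ produce finitely many patterns of success. By the minimax theorem, it suffices to find, for each finitely supported prior on $\mathcal I$, a strategy that succeeds with probability at least $1/2$.

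Conditional expectations below refer to the rounded answers. All vectors used are bounded independently of the prior, by (12) and Lemma 1. Exact answers would matter only in (14). A sufficiently large and fine grid, independent of the prior, changes that inequality by at most $1$.

(ii): *Removing ambiguous indices.* Let $\tau'=\sqrt nL^{-132}$, and let $\pi_i$ be the current conditional mean of $|Y_i^{\rm s}|$. Start with $Z=\varnothing$. In each round, add to $Z$ all non-heavy indices that have a slot with $\pi_i\ge\tau'$. If the slots of the newly added indices have total $\pi$ at most $m/\kappa^2$, stop. Otherwise run the sign test for $Z$.

The added sets are disjoint and are determined by earlier answers. So the sum of these totals over all rounds has expectation at most $\mathbb E\|Y^{\rm s}\|_1\lesssim m$. With probability at least $0.9$, the process therefore stops within $C\kappa^2$ rounds. We give up otherwise. Thus $|Z|\lesssim\kappa^2m/\tau'=\sqrt nL^{70}$, and the total cost is $O(n^{1/4}L^{59})=O(T)$.

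From now on we condition on the answers of this part. Call a slot *discarded* if it was named by the last test, belongs to an index added in the last round, or is the minor slot of a heavy index.

For a non-heavy index we have $P_i^0\le\tau$, $|\Delta\ell_j|\le\tau$ and $\beta_j\le\sqrt2$. These imply $|Y^{\rm s}_i|\lesssim P_i^*$. So the discarded slots have total $\pi$ of order at most $m/\kappa^2$. If neither slot of an index is discarded, then both have $\pi_i<\tau'$.

(iii): *A run in a fixed frame.* The run has $T$ steps. Let $\mathbb E_t$ denote conditional expectation after step $t$, and put

$$\delta_t=\mathbb E_tY-\mathbb E_{t-1}Y=\delta_t^{\rm s}+\delta_t^{\rm r}.$$

At step $t$, let $\bar y$ be the $y$-coordinate of $\mathbb E_{t-1}Y$. Let $\mathcal S$ be the span of the $y$-coordinates of $\delta_1,\dots,\delta_{t-1}$. We know $c$ after one solve, and one solve per step keeps $Q^{\mathrm T}$ known on an orthonormal basis of $\mathcal S$.

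Apply Lemma 1 with $Q'$ equal to $Q$ followed by the projection onto $\mathcal S$. It gives $y\in\bar y+\mathcal S$ such that $f=Q\psi(y)+c-y$ is orthogonal to $\mathcal S$. With rounded answers, we compute $y$ from any problem in $\mathcal I$ that is consistent with them. One more solve gives $f$.

Let $X_t=(\psi(y),y)$. Since $\|y^*-y-f\|\le\|\psi(y^*)-\psi(y)\|$,

$$2\mathcal E(X_t,X^*)\le2\langle f,y^*-y\rangle-\|f\|^2=2\langle f,y^*-\bar y\rangle-\|f\|^2.$$

Taking $\mathbb E_t$, and using $f\perp\mathcal S$ again, we obtain

$$2\,\mathbb E_t\mathcal E(X_t,X^*)\le1+\min\big\{z^{\mathrm T}\Gamma z:\ z\in\delta_t+\operatorname{span}(\delta_1,\dots,\delta_{t-1})\big\}.\tag{14}$$

It remains to choose $\Gamma$ so that the right side is usually small.

(iv): *Normalizing the increments.* This part is used only in the analysis. Let $\pi_i^{\max}=\max_{0\le t\le T}\mathbb E_t|Y_i^{\rm s}|$. For every $a>0$,

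$$\Pr(\pi_i^{\max}\ge a)\le\frac{\pi_i}a,\qquad\mathbb E\Big[\mathbf 1_{\{\pi_i^{\max}<a\}}\sum_t(\delta_{t,i}^{\rm s})^2\Big]\le4a\pi_i.\tag{15}$$

The first bound is Doob's inequality. For the second, treat the positive and negative parts of $Y^{\rm s}_i$ separately. Apply to their martingales the differentiable convex function that equals $z^2/2$ on $[0,a]$ and is affine beyond $a$. Its first-order remainders are nonnegative, and they equal half the squared increments while the martingale stays below $a$. Their expected sum is at most $a$ times the mean of the martingale.

Let $J$ be the set of slots that are not discarded and have $\pi_i^{\max}\ge\tau$. Put $\lambda=Cm\sigma/T=CnL^3$ and

$$\xi_t=\big((\delta^{\rm s}_t)_J,\ \kappa(\delta^{\rm s}_t)_{J^c},\ \kappa\delta_t^{\rm r},\ \kappa\rho(\delta_t^{\rm s})\big),\qquad V_t=\lambda I+\sum_{t'\le t}\xi_{t'}\xi_{t'}^{\mathrm T}.$$

In the first two blocks, the slots with $\pi^{\max}_i\ge\sigma$ have expected number $O(m/\sigma)$, and their entries are polynomially bounded. All other coordinates together contribute $O(m\sigma)$ to $\mathbb E\sum_t\|\xi_t\|^2$. This follows from (12), (15), the bound for discarded slots, the definition of $\mathcal I$ and the orthogonality of martingale increments. Hadamard's inequality now gives

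$$\mathbb E\sum_t\log(1+\xi_t^{\mathrm T}V_{t-1}^{-1}\xi_t)=\mathbb E\log\det(V_T/\lambda)\lesssim\frac{m\log n}\sigma+\frac{m\sigma}\lambda.$$

Call step $t$ *good* if $\xi_t^{\mathrm T}V_{t-1}^{-1}\xi_t\le1$. We have $m/\sigma=T/L$. So, for a large constant in $\lambda$, a uniformly random step is good with probability at least $0.9$.

For a good step, let $\tilde\xi_t=\lambda V_{t-1}^{-1}\xi_t$. This vector lies in $\xi_t+\operatorname{span}(\xi_1,\dots,\xi_{t-1})$. Let $\tilde\delta_t=\tilde\delta_t^{\rm s}+\tilde\delta_t^{\rm r}$ be the same combination of the increments. For the other steps, set these vectors to zero.

The Sherman-Morrison formula gives $\tilde\xi_t\tilde\xi_t^{\mathrm T}\preceq2\lambda^2(V_{t-1}^{-1}-V_t^{-1})$. Hence $\sum_t\tilde\xi_t\tilde\xi_t^{\mathrm T}\preceq2\lambda I$. With $a_t=(\tilde\delta_t^{\rm s})_J$, it follows that

$$\sum_ta_ta_t^{\mathrm T}\preceq2\lambda I,\qquad\|\tilde\delta_t^{\rm s}-a_t\|+\|\tilde\delta_t^{\rm r}\|+\|\rho(\tilde\delta_t^{\rm s})\|\lesssim\frac{\sqrt\lambda}\kappa.\tag{16}$$

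(v): *A nuclear norm bound.* Draw the problem, a uniform step $t$, and a frame from any distribution $\mathbf p$ on $\mathcal F$, all independently. Let $\Sigma(\mathbf p)=\mathbb E\tilde\delta_t\tilde\delta_t^{\mathrm T}$. We claim that

$$\|\Sigma(\mathbf p)^{1/2}S\,\Sigma(\mathbf p)^{1/2}\|_*\lesssim\lambda/\kappa.\tag{17}$$

Let primes denote an independent sample. The left side is the nuclear norm of the integral operator with kernel $\langle\tilde\delta,S\tilde\delta'\rangle$. A kernel $\langle z,w'\rangle$ has nuclear norm at most $(\mathbb E\|z\|^2\,\mathbb E\|w\|^2)^{1/2}$. So (13) and (16) show that the three kernels

$$\langle\tilde\delta,S\tilde\delta'\rangle,\qquad k_1=\langle a,Sa'\rangle,\qquad k_2=k_0\big(\tilde\delta^{\rm s},(\tilde\delta^{\rm s})'\big)$$

differ by $O(\lambda/\kappa)$ in nuclear norm. The kernel $k_2$ has low rank. We show that $k_1$ has small Hilbert-Schmidt norm.

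For two runs, the $T\times T$ matrix $(\langle a_t,Sa'_{t'}\rangle)$ has norm at most $2\lambda$, by (16). Its rank is at most the number of slots in $J$ whose opposite slot lies in $J'$. By (ii), (15) and independence, this number has expectation $O(m\tau'/\tau^2)$. Hence $\|k_1\|_{\rm HS}\lesssim\lambda\sqrt{m\tau'}/(\tau T)$.

Apply the triangle inequality to the sum of the $\operatorname{rank}k_2$ largest singular values. It gives

$$\|k_2\|_*\le\sqrt{\operatorname{rank}k_2}\,\|k_1\|_{\rm HS}+\|k_2-k_1\|_*\lesssim\lambda L^{-13/2}\sqrt{\log n}+\lambda/\kappa.$$

This proves (17).

(vi): *Choice of the frame.* For $\Sigma\succ0$, the matrix

$$\Gamma(\Sigma)=\Sigma^{-1/2}\,|\Sigma^{1/2}S\Sigma^{1/2}|\,\Sigma^{-1/2}$$

is a frame, and $\operatorname{tr}(\Gamma(\Sigma)\Sigma)=\|\Sigma^{1/2}S\Sigma^{1/2}\|_*$. Let $\Gamma_{\mathbf p}=\Gamma(\Sigma(\mathbf p)+n^{-5}I)$. The added term amounts to independent noise of mean square $2n^{-4}$, so it changes (17) by $o(1)$. Hence $\operatorname{tr}(\Gamma_{\mathbf p}\Sigma(\mathbf p))\lesssim\lambda/\kappa$.

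Since $\operatorname{tr}\Sigma(\mathbf p)\lesssim\lambda$, all $\Gamma_{\mathbf p}$ lie in a compact set of frames that depends only on $n$. Choose a finite list $\mathcal F$ such that the open sets $\{\Gamma':2\Gamma'\succ\Gamma\}$, $\Gamma\in\mathcal F$, cover this set. Take a partition of unity subordinate to the cover.

Evaluating the partition at $\Gamma_{\mathbf p}$ defines a continuous map from the simplex of distributions on $\mathcal F$ to itself. By Brouwer's theorem it has a fixed point $\mathbf p$. Every frame in the support of $\mathbf p$ satisfies $\Gamma\preceq2\Gamma_{\mathbf p}$. So, for at least one of these frames, the run in that same frame has

$$\mathbb E\,\tilde\delta_t^{\mathrm T}\Gamma\tilde\delta_t\lesssim\lambda/\kappa\lesssim N^2/L.$$

Use this frame and a uniform step $t$. By Markov's inequality, with probability at least $0.8$ the step is good and the right side of (14) is $O(N^2/L)$. That right side is known after step $t$, and $\mathcal E(X_t,X^*)\ge0$. A second application of Markov's inequality gives $\mathcal E(X_t,X^*)\le N^2$ with probability at least $0.7$. The same then holds for some fixed $t$. Together with (ii), the probability of success exceeds $1/2$. □

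**Theorem 2** *Suppose Assumption 1 holds at $(x,s,\mu)$, and let $0<\varepsilon\le1/2$. There is a randomized algorithm, accessing $M$ only through solves of the form (3), which returns $\hat x>0$ with*

$$F(\hat x)>0,\qquad\hat x^{\mathrm T}F(\hat x)\le\varepsilon\,x^{\mathrm T}s.$$

*Its expected number of solves is $O(n^{1/2-1/600}\log(1/\varepsilon))$, with an absolute constant. Computations other than solves are not counted.*

*Proof:* We implement Algorithm 1. Draw one sketch after Step 0. In each epoch, obtain those columns $A_E$ that are not yet known. By Theorem 1, the sketch and all these columns cost $O(N)$ solves. Form $\rho$ as in Lemma 6. On the event of Lemma 5, the problem belongs to $\mathcal I$.

A *trial* first applies Lemma 8 and then improves the result $C\log n$ times, as follows. Take the current point as reference point, and let $U$ be its value of $\mathcal E(\cdot,X^*)$. Apply Lemma 3 with $g=T$ and $\zeta=c_0N\ge\tau$, and sample the next point from the returned distribution. Here $b=0$, and $h\lesssim U/R$ by Lemma 2.

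For small $c_0$, the expected new value is at most $U/2$. The cost is $O(T+TU/N^2)$. So, with probability at least $1/4$, a trial uses $O(T\log n)$ solves and ends with $\mathcal E\le n^{-100}$. Longer trials are abandoned.

Success can be recognized with one solve. For $X\in\mathcal C$, let $X'\in\mathcal L$ have the same value of $x+s$. Then

$$\|X-X'\|\lesssim\|X-X^*\|,\qquad\mathcal E(X,X^*)\le\|X-X'\|\|X-X^*\|.$$

Lemma 2 with reference point $X^*$ gives $\mathcal E(X,X^*)\ge n^{-4}\min\{\|X-X^*\|^2,\|X-X^*\|\}$. Hence a successful trial has $\|X-X'\|\le n^{-30}$, and this inequality certifies $\|X-X^*\|\le n^{-26}$. We make $C\log n$ trials and use a certified point in place of $X^*$ in Step 2.

Compare this implementation with the exact run that has the same grid shifts. Apply Lemma 5 to the sets $E,H$ of the exact run. The two runs can first differ in an epoch only if the event of Lemma 5 fails, all trials fail, or the certified point is rounded differently from $X^*$. These possibilities have total probability $O(n^{-2})$ per epoch. So, with probability $1-o(1)$, the runs agree and the number of solves is

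$$O(N+R\log^3n\cdot T\log^2n)=O(N\log^5n).$$

Start again with fresh randomness if this budget is exceeded, a step cannot be carried out, or the output fails Assumption 1 with $\mu/8$. The expected number of attempts is $O(1)$.

After $i$ accepted runs, the gap is at most $16\cdot8^{-i}n\mu\le16\cdot8^{-i}x^{\mathrm T}s$. Thus $O(\log(1/\varepsilon))$ runs suffice. Finally, $N\log^5n=O(n^{1/2-1/600})$. □

**Remark 2** The sketch has $2N$ rows and serves $O(R\log^3n)$ epochs. Drawing it afresh in every epoch would cost more than $\sqrt n$ solves. As in the two-step method of [1], the saving comes from using the same information about the Jacobian repeatedly.

## CONCLUSION

For monotone linear complementarity problems with a well-centered starting point, the randomized complexity in the model (3) is $O(n^{1/2-1/600}\log(1/\varepsilon))$ solves. The classical exponent $1/2$ is therefore not optimal in this model. We have not optimized the exponent. The algorithm is not intended for computation, and we report no experiments. It remains open whether a polynomial saving is possible with diagonal coefficients as in (2), or with polynomial work between the solves.

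## REFERENCES

1. Song L, Gao Y (2023) A two-step smoothing Levenberg-Marquardt method for nonlinear complementarity problems. *ScienceAsia* **49**, 670–677.
2. Yu HD, Pu DG (2011) Smoothing Levenberg-Marquardt method for general nonlinear complementarity problems under local error bound. *Appl Math Model* **35**, 1337–1348.
3. Fan JY (2012) The modified Levenberg-Marquardt method for nonlinear equations with cubic convergence. *Math Comput* **81**, 447–466.
4. Renegar J (1988) A polynomial-time algorithm, based on Newton's method, for linear programming. *Math Program* **40**, 59–93.
5. Kojima M, Mizuno S, Yoshise A (1989) A polynomial-time algorithm for a class of linear complementarity problems. *Math Program* **44**, 1–26.
6. Lee YT, Sidford A (2013) Path finding I: solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1312.6677.
7. Mądry A (2013) Navigating central path with electrical flows: from flows to matchings, and back. In: *Proc FOCS 2013*.
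8. Vladu A (2025) Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. In: *Proc STOC 2025*.
9. Ma H, Végh LA, Vladu A (2026) Newton steps are faster for linear complementarity problems. arXiv:2611.07815.
10. Solving linear programs in truly matrix multiplication time (2026). arXiv:2612.24403.
11. Eckstein J (1993) Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math Oper Res* **18**, 202–226.
12. Karmarkar I, O'Carroll L, Sidford A (2025) Solving zero-sum games with fewer matrix-vector products. In: *Proc FOCS 2025*.
13. Saks M, Zhou S (1999) $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J Comput Syst Sci* **58**, 376–403.
14. Bubeck S, Dekel O, Koren T, Peres Y (2015) Bandit convex optimization: $\sqrt T$ regret in one dimension. In: *Proc COLT 2015*.
15. Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*, Cambridge University Press, Cambridge.
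16. Roos C, Terlaky T, Vial JP (1997) *Theory and Algorithms for Linear Optimization*, Wiley, Chichester.
17. Kojima M, Megiddo N, Noma T, Yoshise A (1991) *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, Berlin.
18. Vershynin R (2018) *High-Dimensional Probability*, Cambridge University Press, Cambridge.
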